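# THE COMPLEXITY OF EXACT PENALTY PARAMETERS FOR POLYHEDRAL VECTOR SET-VALUED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study how hard it is to compute the least penalty parameter that is exact on the whole efficient set. We consider bounded polyhedral vector set-valued problems with a fixed number $k$ of objectives, normalized to unit range and unit Slater margin. For the linear penalty and $k\ge2$, it is NP-hard to tell whether this parameter is zero or almost as large as the Slater bound. For the penalty of rational order $\alpha\in(0,1)$, the least parameter for which the penalty problem and the original problem have the same efficient points can be computed with additive error $\eta$ in time $\eta^{-\kappa}$ times a polynomial, where $\kappa=\max\{k/2,(k-1)/(2-2\alpha)\}$. This exponent is optimal under the strong exponential time hypothesis. If one requires only that no efficient point be lost, the same holds for $k\le2$, whereas for $k\ge3$ improving the Slater bound is NP-hard for every continuous penalty gauge.

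**Key words:** *constrained vector set-valued optimization, uniform calmness, exact penalization, computational complexity*

**Mathematics Subject Classification:** *90C29, 90C60, 90C46*

---

## 1 Introduction

An exact penalty method needs a sufficiently large penalty parameter. For scalar problems, the existence of such a parameter is characterized by calmness [6] (see also [7, 13]). Vector problems were treated in [11, 19]. For vector set-valued problems and a general penalty gauge $\sigma$, Huang [10, Theorems 4.2 and 4.4] showed, under boundedness and external stability assumptions, that one parameter preserves all efficient points if and only if the problem is uniformly $\sigma$-calm. The proofs are by contradiction. We ask whether the least such parameter can be computed, and how the answer depends on $\sigma$.

For convex problems, a Slater point gives an upper bound, by an argument going back to Zangwill [20]. For a scalar linear program with the linear penalty, the least parameter is the least norm of a Lagrange multiplier (see, e.g., [4]) and is found by linear programming. Hardness is known for optimal penalty weights in binary quadratic programming [1] and for big-$M$ constants in bilevel programming [14]. Nonconvex problems of low rank over polytopes are NP-hard [16, 18], and many of them admit approximation schemes [17]. We know of no complexity result for penalty parameters that are exact on a whole efficient set.

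We answer the question for normalized polyhedral problems with a fixed number $k$ of objectives. Exactness may mean *inclusion* of the efficient set in that of the penalty problem, as in [10], or *equality* of the two sets. The results are the following.

(a) Let $k\ge2$ and let $\sigma$ be convex, for instance $\sigma(t)=t$. In both senses, it is NP-hard to distinguish the value zero from values exceeding any given constant below the Slater bound. This holds for ordinary linear programs with one penalized inequality.

(b) Let $\sigma(t)=t^\alpha$ with rational $\alpha\in(0,1)$. The least parameter for equality, and for inclusion when $k\le2$, can be computed with additive error $\eta$ in time $\eta^{-\kappa}$ times a polynomial, where
$$\kappa=\max\Big\{\frac k2,\ \frac{k-1}{2(1-\alpha)}\Big\}.\tag{1.1}$$
Under the strong exponential time hypothesis [12], no smaller exponent is possible. Thus lowering the order reduces the cost until $\alpha=1/k$, and not beyond.

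(c) Let $k\ge3$. For inclusion, the hardness in (a) persists for every continuous gauge. So for lower order penalties the weaker requirement is the harder one to calibrate.

The algorithms use the approximation of convex bodies due to Dudley [8] and Bronshtein and Ivanov [5]. The lower bounds use the parabolic shadow of a Klee–Minty cube (cf. [9]), the idea of [16, 18] of enforcing discrete choices by a single square, and small polyhedral approximations in the spirit of [3]. We prove the versions that we need.

Section 2 fixes the setting and gives a formula for the least parameters. Section 3 contains the algorithms. Statements (a) and (c) are proved in Section 4, and the optimality of (1.1) in Section 5.

## 2 Problems, Definitions and Notations

In this section, we describe the problems and the parameters to be computed.

Let $C=\mathbb R^k_+$, $e=(1,\dots,1)\in\mathbb R^k$ and $D=\mathbb R^m_+$, and give $\mathbb R^m$ the maximum norm. Inequalities between vectors are componentwise. Following [10], consider

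$$\text{(CVSO)}\qquad C\text{-}\min\ F(x)\quad\text{s.t.}\quad x\in X_1,\quad G(x)\cap-D\neq\emptyset,$$

where $F$ and $G$ assign nonempty subsets of $\mathbb R^k$ and $\mathbb R^m$ to the points of $X_1$. A *gauge* is a continuous nondecreasing function $\sigma:\mathbb R_+\to\mathbb R_+$ vanishing exactly at $0$. The penalty problem with parameter $r>0$ is

$$(\sigma\text{-}PP_r)\qquad \inf_{x\in X_1}\ F(x)+\{r\sigma(d(G(x),-D))e\}.$$

Let $X_0$ be the feasible set of (CVSO) and $A=F(X_0)$. We write $V_1,V_2,V_3$ for the sets of infimum, efficient and weakly efficient points of $A$, and $V_i^\sigma(r)$ for the corresponding sets of $(\sigma\text{-}PP_r)$.

A *polytope* is always given as a rational affine image of the bounded solution set of a rational linear system. Descriptions of products, intersections and convex hulls of unions [2] of such sets are computable in polynomial time.

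**Definition 2.1.** An *instance* is a problem (CVSO) such that

(i) $X_1$ and the graphs of $F$ and $G$ are polytopes;

(ii) $F(X_1)\subset[0,1]^k$;

(iii) there are $\hat x\in X_1$ and $\hat z\in G(\hat x)$ with all $\hat z_j\le-1$.

The instance is *linear* if $m=1$ and $F,G$ are single-valued and affine.

A problem satisfying (i) and the Slater condition is brought to this form by shifting and rescaling. The images of an instance and of its penalty problems are compact. Hence $V_1=V_2$ and $V_1^\sigma(r)=V_2^\sigma(r)$.

**Definition 2.2.** The *least exact penalty parameters* of an instance are
$$r_i=\inf\{r>0:V_i\subset V_i^\sigma(r)\}\quad(i=1,2,3),\qquad r_0=\inf\{r>0:V_2=V_2^\sigma(r)\}.$$
For constants $0\le a<b$, the problem $\mathrm{GAP}_i(a,b)$ is to decide whether $r_i\le a$ or $r_i>b$, given an instance for which one of these holds.

Throughout, $k$, $i$ and $\sigma$ are fixed. By $O^*(T)$ we mean $T$ times a polynomial in the binary length of the input, tolerances included.

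Let $V_0$ be the boundary of $A+C$, so that $V_1=V_2\subset V_3\subset V_0$. Put
$$K=\{(y,t):t\ge0,\ y\in F(x),\ z\in G(x),\ \max_jz_j\le t\text{ for some }x\in X_1\text{ and }z\},$$
$$\psi_i(y)=\sup_{\bar y\in V_i}\min_j(\bar y_j-y_j),\qquad \Delta_i(t)=\max\{\psi_i(y):(y,t)\in K\},\qquad i=0,1,2,3.$$
We have
$$\psi_0(y)=\min\{s:y+se\in A+C\}.\tag{2.1}$$
Indeed, for the minimal $s$ the point $y+se$ lies in $V_0$, and no point of $V_0$ is larger in every coordinate. So $\psi_0$ is convex and can be evaluated by linear programming. Each $\psi_i$ is 1-Lipschitz for the maximum norm and satisfies $\psi_i(y+se)=\psi_i(y)-s$. Since $\psi_2\le\psi_3\le\psi_0$, (2.1) also gives
$$y+se\in V_2\ \Longrightarrow\ \psi_i(y)=s\quad(i=0,1,2,3).\tag{2.2}$$

**Lemma 2.3.** (i) *$\Delta_i(t)$ is nondecreasing, $\Delta_i(t)/t$ is nonincreasing, and*
$$0\le\Delta_1(t)=\Delta_2(t)\le\Delta_3(t)\le\Delta_0(t)\le t/(1+t).$$

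(ii) *$r_i=\sup_{t>0}\Delta_i(t)/\sigma(t)$, and the property defining $r_i$ holds for every $r>r_i$.*

*Proof.* (i) For $\bar y\in V_0$, the function $t\mapsto\max\{\min_j(\bar y_j-y_j):(y,t)\in K\}$ is concave, nondecreasing and zero at $0$. This gives everything except the last inequality. Let $(y,t)\in K$ and $\hat y\in F(\hat x)$. By convexity, $(y+t\hat y)/(1+t)\in A$. This point is at most $y+\frac t{1+t}e$, so (2.1) applies.

(ii) Denote the supremum by $\bar r$. If $r>\bar r$, every penalized value $y'$ at an infeasible point satisfies $\psi_i(y')<0$. For $i\ge1$, such a value dominates no point of $V_i$, so $V_i\subset V_i^\sigma(r)$. For $i=0$, it lies in $A+\operatorname{int}C$, so $V_2=V_2^\sigma(r)$.

If $0<r<\bar r$, the monotonicity of $\sigma$ yields a penalized value $y'$ with $\psi_i(y')>0$. For $i\ge1$, it strictly dominates a point of $V_i$. For $i=0$, we have $y'\notin A+C$. By compactness, some point of $V_2^\sigma(r)$ is at most $y'$, and this point is not in $A$. □

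Define
$$\beta_*=\limsup_{t\downarrow0}\frac t{\sigma(t)},\qquad \beta^*=\sup_{t>0}\frac t{(1+t)\sigma(t)}.$$
By Lemma 2.3, $r_1=r_2\le r_3\le r_0\le\beta^*$. We call $\beta^*$ the *Slater bound*. If $\sigma$ is convex, then $\beta_*=\beta^*$. If $\sigma(t)=t^\alpha$ with $0<\alpha<1$, then $\beta_*=0$ and $\beta^*=\alpha^\alpha(1-\alpha)^{1-\alpha}<1$.

**Remark 2.4.** Type $i$ uniform $\sigma$-calmness with constant $M$ [10, Definition 2.4] means here that $\Delta_i(t)\le M\sigma(t)$ for small $t$. For $\sigma(t)=t$, the infimum of these constants is $r_i$, by Lemma 2.3. Our hardness results for the linear penalty therefore apply to the calmness constant as well.

**Example 2.5.** Let $X_1=[-1,1]$, $F(x)=\{(0,(1-x)/2)\}$, $G(x)=\{x\}$ and $\sigma(t)=t^\alpha$, $0<\alpha\le1$. Then $\Delta_3\equiv0$ and $\Delta_0(t)=\min\{t,1\}/2$. Thus $r_1=r_2=r_3=0$ but $r_0=1/2$.

## 3 Approximation of the Least Exact Penalty Parameters

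In this section, we give algorithms for the cases $i=0$ and $k\le2$.

**Lemma 3.1.** *Let $i=0$ or $k\le2$. Given an instance, rationals $\rho\ge1$ and $\epsilon\in(0,\rho]$, and a nonempty polytope $Q\subset[0,\rho]^k$, one can compute a number $\mu$ with $\mu\le\max_Q\psi_i\le\mu+\epsilon$ in time $O^*((\rho/\epsilon)^{(k-1)/2})$.*

*Proof.* Let first $i=0$. Take a rational grid of $O((\rho/\epsilon)^{(k-1)/2})$ points on the boundary of $[-\rho,2\rho]^k$ such that every boundary point is within Euclidean distance $h=\sqrt{\rho\epsilon}$ of the grid. Project each grid point onto $Q$. Each projection is a convex quadratic program, which is solvable exactly in polynomial time [15].

Let $n$ be a unit vector and let $p$ maximize $\langle n,\cdot\rangle$ on $Q$. The ray from $p$ in direction $n$ meets the boundary of the cube at $a=p+\tau n$, where $\tau\ge\rho$. Let $a'$ be a grid point with $\|a-a'\|\le h$, and let $p'$ be its projection. Since $\langle a'-p',p-p'\rangle\le0$,
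$$\tau\langle n,p-p'\rangle\le\langle a-a',p-p'\rangle-\|p-p'\|^2\le h^2/4.$$
Hence every point of $Q$ is within distance $\epsilon$ of the convex hull of the projections. As $\psi_0$ is convex and 1-Lipschitz, its largest value at a projection serves as $\mu$.

If $k=1$, all $\psi_i$ coincide. Let now $k=2$ and $i\in\{2,3\}$, and put $\nu_j=\max_{y\in V_i}y_j$. The number $\nu_1$ is the minimum (for $i=2$) or the maximum (for $i=3$) of $y_1$ on the face of $A$ where $y_2$ is least. The same applies to $\nu_2$, so $\nu$ is computable by linear programming.

We claim that every $\bar y\in V_0$ with $\bar y\le\nu$ lies in $V_i$. Choose $y'\in V_2$ with $y'\le\bar y$, and suppose $y'\ne\bar y$. Since $\bar y\in V_0$, we may assume $y'_2=\bar y_2$ and $y'_1<\bar y_1$. Take $y''\in V_i$ with $y''_1=\nu_1$. Then $y''_2\le y'_2$, with strict inequality if $i=2$. Strict inequality is impossible, because points of the segment $[y',y'']$ near $y'$ would strictly dominate $\bar y$. So $i=3$ and $\bar y\in[y',y'']\subset A$, which proves the claim.

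Suppose that $y+se\le\nu$ and $\psi_0(y)\ge s$. Since $\psi_0(\nu)\le0$, the segment $[y+se,\nu]$ meets $V_0$, and hence $V_i$. Therefore
$$\psi_i(y)\ge s\iff y\le\nu-se\ \text{ and }\ \psi_0(y)\ge s,$$
the other implication being clear.

For a given $s$, apply the first part with tolerance $\epsilon/2$ to $Q\cap\{y\le\nu-se\}$. If this set is nonempty and the computed value is at least $s$, then $\max_Q\psi_i\ge s$. Otherwise $\max_Q\psi_i<s+\epsilon/2$. Bisection on $s\in[-\rho,1]$ now gives $\mu$. □

**Theorem 3.2.** *Let $i=0$ or $k\le2$, and let $\sigma$ be any gauge. If $0\le a<b$ and $b>\beta_*$, then $\mathrm{GAP}_i(a,b)$ is solvable in polynomial time.*

*Proof.* Fix a rational $t_0>0$ with $t\le b\sigma(t)$ on $(0,t_0]$, and let $r'=\sup_{t\ge t_0}\Delta_i(t)/\sigma(t)$. By Lemma 2.3, $r'\le r_i$, and $r_i>b$ implies $r'>b$. So it suffices to compute $r'$ with error at most $2\epsilon$, where $\epsilon=(b-a)/5$.

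Fix rationals $t_0<t_1<\dots<t_p$ such that $1/\sigma(t_j)-1/\sigma(t_{j+1})\le\epsilon$ for $0\le j\le p$. Here $t_{p+1}=\infty$, and values at $\infty$ are understood as limits. As $\Delta_i$ is nondecreasing with values in $[0,1]$, the number $r'$ is within $\epsilon$ of $\max_j\Delta_i(t_j)/\sigma(t_j)$. Note that $\Delta_i(\infty)=\max_{F(X_1)}\psi_i$. The numbers $t_j$ and $\sigma(t_j)$ do not depend on the instance, so a fixed number of applications of Lemma 3.1, with fixed tolerances, suffices. □

**Theorem 3.3.** *Let $i=0$ or $k\le2$, and let $\sigma(t)=t^\alpha$ with rational $\alpha\in(0,1)$. Given an instance and a rational $\eta\in(0,1)$, one can compute $\hat r$ with $r_i\le\hat r\le r_i+\eta$ in time $O^*(\eta^{-\kappa})$, where $\kappa$ is given by (1.1).*

*Proof.* It suffices to obtain the error $3\eta$ when $1/\eta$ is an integer. For rational $r\in[\eta,1]$, we describe a test which certifies either $r_i>r$ or $r_i\le r+2\eta$. Since $0\le r_i\le1$, bisection over the multiples of $\eta$ then gives $\hat r$.

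By Lemma 2.3, $\Delta_i(t)\le rt^\alpha$ for $t\le r^{1/(1-\alpha)}$ and for $t\ge r^{-1/\alpha}$. Cover the remaining values of $t$ by $O(1+\log(1/\eta))$ intervals $[T,2T]$, where $T$ is a power of $2$ and $T\ge\frac12r^{1/(1-\alpha)}$. Divide each of them into $\lceil\sqrt{r/\eta}\,\rceil$ equal intervals $I$.

On $I$, the tangent to $rt^\alpha$ at the left endpoint has error at most $\frac18rT^{\alpha-2}|I|^2\le\frac18\eta T^\alpha$. Rounding it, we obtain a rational affine function $\lambda_I$ of polynomial size with
$$rt^\alpha\le\lambda_I(t)\le rt^\alpha+\eta T^\alpha\qquad(t\in I).$$
Apply Lemma 3.1 to the polytope
$$Q_I=\{y+\lambda_I(t)e:(y,t)\in K,\ t\in I\}\subset[0,1+3T^\alpha]^k$$
to find $\mu_I$ with $\mu_I\le\max_{Q_I}\psi_i\le\mu_I+\eta T^\alpha$. If some $\mu_I$ is positive, then $\Delta_i(t)>rt^\alpha$ for some $t$, and $r_i>r$. Otherwise, on each $I$,
$$\Delta_i(t)\le rt^\alpha+2\eta T^\alpha\le(r+2\eta)t^\alpha,$$
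and $r_i\le r+2\eta$.

Since $(1+3T^\alpha)/(\eta T^\alpha)=O(\eta^{-1}r^{-\alpha/(1-\alpha)})$, the cost of the test is, up to a polynomial factor,
$$\Big(\frac r\eta\Big)^{1/2}\big(\eta\, r^{\alpha/(1-\alpha)}\big)^{-(k-1)/2}=\eta^{-k/2}\,r^{(1-\alpha k)/(2-2\alpha)}.$$
If $\alpha k\le1$, this is at most $\eta^{-k/2}$. If $\alpha k>1$, it is largest at $r=\eta$, where it equals $\eta^{-(k-1)/(2-2\alpha)}$. □

## 4 Hardness of Improving the Slater Bound

In this section, we reduce satisfiability to the problems $\mathrm{GAP}_i$. Below, $\Phi$ is a formula in conjunctive normal form with $n$ variables and no repeated literal in a clause.

**Lemma 4.1.** (i) *Given a rational $\epsilon>0$, one can construct in polynomial time a polytope*
$$\Pi=\{(w,s):w\in J,\ \pi(w)\le s\le1\},$$
*where $J$ is an interval with $[-\frac34,\frac34]\subset J\subset[-1,1]$, the function $\pi$ is 2-Lipschitz, and $w^2\le\pi(w)\le\min\{1,w^2+\epsilon\}$ on $J$.*

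(ii) *Fix $d\ge1$ and a rational $\theta\in(0,\frac12)$, and put*
$$\gamma=\tfrac12(1-2\theta)^2\theta^{2\lceil n/d\rceil}.\tag{4.1}$$
*Given $\Phi$, one can construct in polynomial time a polytope $S$ of pairs $(w,s)\in\mathbb R^d\times\mathbb R^d$, all satisfying $w_j^2\le s_j\le\frac14$, with the following properties. If $\Phi$ is satisfiable, some point of $S$ has $s_j=w_j^2$ for all $j$. Otherwise $\sum_j(s_j-w_j^2)\ge\gamma$ on $S$.*

*Proof.* For $0<\theta\le\frac12$, let $U\subset\mathbb R^N$ be defined by
$$|u_j|\le\ell_j:=1-\theta+\theta u_{j-1}\quad(j=1,\dots,N),\qquad u_0=0.$$
Define affine functions by $q_0=0$ and $q_j=(1-\theta)^2+2\theta(1-\theta)u_{j-1}+\theta^2q_{j-1}$. By induction, on $U$ we have $|u_j|<1$, $\ell_j>1-2\theta$, $q_j\le1$ and
$$q_N-u_N^2=\sum_{j=1}^N\theta^{2(N-j)}(\ell_j^2-u_j^2).\tag{4.2}$$
As $\ell_j>0$, the vertices of $U$ are the points with $u_j=\pm\ell_j$ for all $j$. At these points $q_N=u_N^2$.

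(i) Take $\theta=\frac12$ and the least $N\ge2$ with $4^{-N}\le\epsilon$. At the vertices, $u_N$ runs through the odd multiples of $2^{-N}$ in $(-1,1)$. Hence $\Pi=\{(u_N,s):u\in U,\ q_N\le s\le1\}$ has the required form, where $\pi$ is the piecewise linear interpolant of $w^2$ at these points.

(ii) Take $d$ copies of $U$ with $N=\lceil n/d\rceil$, and assign distinct coordinates to the variables of $\Phi$. Associate $\ell_j+u_j$ with a positive literal and $\ell_j-u_j$ with a negative one. For each clause, require the sum over its literals to be at least $2(1-2\theta)$. Let $S$ be the image of the resulting set, each copy of $U$ contributing the pair $(u_N/2,q_N/4)$.

A satisfying assignment, used as the signs in $u_j=\pm\ell_j$, gives a point of $S$ with $s_j=w_j^2$ for all $j$. If $\Phi$ is unsatisfiable, the signs of any admissible $u$ falsify a clause. The sum of $\ell_j-|u_j|$ over that clause is then at least $2(1-2\theta)$. Since $\ell_j^2-u_j^2\ge(1-2\theta)(\ell_j-|u_j|)$, the conclusion follows from (4.2). □

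If $S$ is empty, which a linear program detects, then $\Phi$ is unsatisfiable. We may therefore assume $S\neq\emptyset$.

The next lemma produces an instance with a prescribed efficient set and prescribed infeasible values.

**Lemma 4.2.** *Let $P\subset[0,1]^k$ and $Q\subset[0,1]^k\times(0,\infty)$ be nonempty polytopes such that*
$$y^\flat:=\frac{y+te}{1+t}\in P+\operatorname{int}C\qquad\text{for all }(y,t)\in Q.\tag{4.3}$$
*One can construct in polynomial time a linear instance with the following properties:*

(i) *the set of pairs $(F(x),G(x))$ is $\operatorname{conv}(\{(e,-1)\}\cup(P\times\{0\})\cup Q)$;*

(ii) *$A+C=P+C$, and $V_2,V_3$ are the sets of efficient and weakly efficient points of $P$;*

(iii) *if $\sigma$ is concave, $r\ge0$ and $\psi_0(y)\le r\sigma(t)$ on $Q$, then $r_0\le r$.*

*Proof.* Let $x$ consist of all variables in a description of the convex hull in (i), and let $F$ and $G$ give its first $k$ coordinates and its last coordinate. This is a linear instance.

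Each point of the hull is a convex combination of $(e,-1)$, some $(y^0,0)$ with $y^0\in P$, and some $(y,t)\in Q$. We have $(y,t)+t(e,-1)=(1+t)(y^\flat,0)$. So a point whose last coordinate is nonpositive is a convex combination of $(y^0,0)$, $(y^\flat,0)$ and $(e,-1)$. As $e\ge y^\flat$, (4.3) gives $P\subset A\subset P\cup(P+\operatorname{int}C)$, which proves (ii).

A point $(y',z)$ with $z>0$ is a convex combination of $(y^0,0)$, $(y^\flat,0)$ and $(y,t)$, the last with weight $c=z/t$. By the convexity of $\psi_0$ and the concavity of $\sigma$,
$$\psi_0(y')\le c\psi_0(y)\le cr\sigma(t)\le r\sigma(z).$$
Now (iii) follows from Lemma 2.3. □

We next place a polyhedral paraboloid in the objective space. Fix a rational $\delta>0$ with $\omega:=10k^2\delta<1$. For $w\in\mathbb R^{k-1}$ and $h\in\mathbb R$, set
$$E(w,h)=\delta\Big[5k\Big(w_1,\dots,w_{k-1},-\sum_{j<k}w_j\Big)+(h+5k^2)e\Big].$$
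For $k=1$, $w$ is absent and empty sums are zero. The map $E$ is injective, and $E(w,h)\in[0,\omega]^k$ whenever all $|w_j|\le1$ and $-1\le h\le k$. With $\Pi$ from Lemma 4.1, let
$$P=\Big\{E\Big(w,\sum_{j<k}s_j\Big):(w_j,s_j)\in\Pi\text{ for all }j<k\Big\}.\tag{4.4}$$
Call $y=E(w,h)$ *central* if all $|w_j|\le\frac12$ and $-1\le h\le k$. For such $y$, put
$$g(y)=\delta\Big(\sum_{j<k}\pi(w_j)-h\Big).$$

**Lemma 4.3.** (i) *If $y$ is central, then $y+g(y)e$ is an efficient point of $P$.*

(ii) *Let $Q$ be a nonempty polytope of pairs $(y,t)$ with $y$ central, $t>0$ and*
$$g(y)<(1-\omega)\frac t{1+t}.\tag{4.5}$$
*Then (4.3) holds. In the resulting instance, $\psi_i(y)=g(y)$ for all $(y,t)\in Q$ and all $i$.*

*Proof.* (i) We have $y+g(y)e=E(w,\bar h)\in P$, where $\bar h=\sum\pi(w_j)$. Suppose that $E(w',h')\in P$ is at most $E(w,\bar h)$, and let $v=w'-w$. The vector $5k(v_1,\dots,v_{k-1},-\sum v_j)$ has coordinate sum zero, so one of its coordinates is at least $\frac52\|v\|_1$. Thus
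$$\tfrac52\|v\|_1\le\bar h-h'\le\sum_{j<k}(\pi(w_j)-\pi(w'_j))\le2\|v\|_1 .$$
It follows that $v=0$ and $h'=\bar h$.

(ii) Since $y^\flat\ge y+(1-\omega)\frac t{1+t}e$, part (i) and (4.5) give (4.3). The last assertion follows from (2.2). □

**Theorem 4.4.** *Let $k\ge2$, let $\sigma$ be any gauge and let $0<b<\beta_*$. It is NP-hard to distinguish linear instances with $r_0=0$ from those with $r_2>b$.*

*Proof.* Fix a rational $\zeta\in(0,1]$, and choose $\delta$ so small that
$$(1+\delta)^2<(1+\zeta)(1-\omega).\tag{4.6}$$
Apply Lemma 4.1 with $d=k-1$, any fixed $\theta$, and $\epsilon=\delta\gamma/(2k)$. The polytope
$$Q_0=\Big\{E\Big(w,\sum_js_j-\frac\gamma2\Big):(w,s)\in S\Big\}$$
consists of central points, at which $g=\delta[\sum_j(\pi(w_j)-s_j)+\gamma/2]$. Hence $g\le(1+\delta)\delta\gamma/2$ on $Q_0$, and
$$\max_{Q_0}g\ge\delta\gamma/2\ \text{ if $\Phi$ is satisfiable},\qquad \max_{Q_0}g<0\ \text{ otherwise}.\tag{4.7}$$

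Let $\bar t=(1+\zeta)\delta\gamma/2$ and $Q=Q_0\times\{\bar t\}$. As $\bar t\le\delta$, (4.6) implies (4.5). Form the instance of Lemma 4.2.

If $\Phi$ is unsatisfiable, then $Q_0\subset P+C$. So $F(X_1)\subset A+C$, $\Delta_0\equiv0$ and $r_0=0$. If $\Phi$ is satisfiable, Lemmas 4.3 and 2.3(i) give
$$\Delta_2(t)\ge\frac t{1+\zeta}\qquad(0<t\le\bar t).\tag{4.8}$$
Thus $r_2\ge\beta_*/(1+\zeta)$, which exceeds $b$ when $\zeta$ is small. □

With a third objective, a tiny improvement in the first two can create an efficient point far from the other ones. This makes the inclusion problem hard for every gauge.

**Theorem 4.5.** *Let $k\ge3$, let $\sigma$ be any gauge and let $0<b<\beta^*$. It is NP-hard to distinguish linear instances with $r_3=0$ from those with $r_2>b$.*

*Proof.* Fix rationals $t>0$ and $\mu$ with $b\sigma(t)<\mu<t/(1+t)$. Construct $P,Q_0\subset[0,\omega]^2$ as in the preceding proof for two objectives, with $\delta$ so small that $\mu+\omega<t/(1+t)$. Translate both sets by $(\mu,\mu)$, keeping their names. By (4.7) and Lemma 4.3(i), $Q_0\subset P+\operatorname{int}\mathbb R^2_+$ if $\Phi$ is unsatisfiable, and $Q_0\not\subset P+\mathbb R^2_+$ otherwise.

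Apply Lemma 4.2 to
$$P'=\operatorname{conv}\big((P\times\{0\}^{k-2})\cup(Q_0\times\{1\}^{k-2})\big),\qquad Q=\{(0,t)\}.$$
Condition (4.3) holds because $\mu+\omega<t/(1+t)$.

Let $\Phi$ be unsatisfiable. A point of $P'$ with $y_k>0$ gives positive weight to a point of $Q_0\times\{1\}^{k-2}$. Replacing the latter by a strictly smaller point of $P\times\{0\}^{k-2}$ lowers every coordinate. So $y_k=0$ on $V_3$. As $F(X_1)\subset C$, we obtain $\Delta_3\equiv0$ and $r_3=0$.

Let $\Phi$ be satisfiable. The polyhedron $\operatorname{conv}(P\cup Q_0)+\mathbb R^2_+$ is not contained in $P+\mathbb R^2_+$, so it has a vertex $v\in Q_0\setminus P$. This vertex is an efficient point of the polyhedron. Consequently, a point of $P'$ which is at most $(v,1,\dots,1)$ has $v$ as its first two coordinates. Since $v$ is a vertex outside $P$, that point gives no weight to $P\times\{0\}^{k-2}$, and so it equals $(v,1,\dots,1)$. Thus $(v,1,\dots,1)\in V_2$, and $\Delta_2(t)\ge\psi_2(0)\ge\mu>b\sigma(t)$. □

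Theorems 3.2, 4.4 and 4.5, together with $r_1=r_2\le r_3\le r_0\le\beta^*$, give the following dichotomy.

**Corollary 4.6.** *Let $k\ge2$, let $\sigma$ be any gauge and let $0\le a<b$. Put $\beta=\beta_*$ if $i=0$ or $k=2$, and $\beta=\beta^*$ otherwise. Then $\mathrm{GAP}_i(a,b)$ is NP-hard if $b<\beta$, and solvable in polynomial time if $b>\beta$.*

**Remark 4.7.** Let $k=2$ and $\sigma(t)=t$, so that the Slater bound is $1$. Unless P = NP, every polynomial time rule that always returns an upper bound for $r_i$ must return a value above $0.99$ on some linear instance for which every positive parameter is exact.

## 5 Optimality of the Exponent for Lower Order Penalties

In this section, we show that both terms in (1.1) are needed. The strong exponential time hypothesis (SETH) [12] implies that there is no $c<2$ for which satisfiability of formulas in conjunctive normal form can be decided in time $O^*(c^n)$. We use only this consequence.

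The second term in (1.1) comes from very small violations and is already accounted for by (4.8). The first comes from violations of order one. To obtain it, we encode part of the assignment in the size of the violation.

**Lemma 5.1.** *Let $k\ge1$, let $\sigma(t)=t^\alpha$ with rational $\alpha\in(0,1)$, and let $\gamma$ be given by (4.1) with $d=k$ and a fixed rational $\theta\in(0,\frac12)$. Put $c=\alpha(1-\alpha)/32$. For a suitable constant $\delta>0$, one can construct from $\Phi$ in polynomial time a linear instance such that*
$$r_2\ge\delta(1-c\gamma/4)\ \text{ if $\Phi$ is satisfiable},\qquad r_0\le\delta(1-c\gamma/2)\ \text{ otherwise}.$$

*Proof.* Write $(1-v)^\alpha=1-\sum_{j\ge1}b_jv^j$. The $b_j$ are positive rationals with sum $1$, and $b_2=16c$. Let $M\ge3$ be the least integer with $2^{-M}\le c\gamma/4$, so that $M=O(n)$. Define $\epsilon$ by $(k+4M^2)\epsilon=c\gamma/8$, and take $\Pi$ and $S$ from Lemma 4.1.

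For $(w,s)\in S$, set
$$v=\tfrac38+\tfrac14w_k\in[\tfrac14,\tfrac12],\qquad t=1-v.$$
Introduce nonnegative variables $a_0,\dots,a_M$ subject to
$$a_0=1,\qquad a_1=v,\qquad (a_j,a_{j+1})\in a_{j-1}\Pi\quad(1\le j<M).\tag{5.1}$$
These become linear constraints when the description of $\Pi$ is homogenized. They imply $a_j^2\le a_{j-1}a_{j+1}$ and $a_{j+1}\le a_{j-1}$. By induction, $v^j\le a_j\le1$.

Conversely, put $\rho_j=v+4(j-1)\epsilon\in[\frac14,\frac34]$ for $1\le j\le M$. Then $\rho_j^2+\epsilon\le\rho_j\rho_{j+1}\le1$, so $(\rho_j,\rho_j\rho_{j+1})\in\Pi$. Hence $a_j=\rho_1\cdots\rho_j$ solves (5.1), and this solution satisfies
$$a_j\le v^j+2M^2\epsilon.\tag{5.2}$$

Define
$$\tau=1-b_1v-b_2\Big(v^2+\frac{s_k-w_k^2}{16}\Big)-\sum_{j=3}^Mb_ja_j.$$
The terms in $w_k^2$ cancel, so $\tau$ is affine in $(w,s,a)$. Moreover, $0\le\tau\le1$ and
$$\tau\le t^\alpha-c(s_k-w_k^2)+2^{-M}.\tag{5.3}$$

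Let $P$ be given by (4.4), and let $Q$ be the polytope of all pairs $(y,t)$ with
$$y=E\Big((w_1,\dots,w_{k-1}),\ \sum_{j<k}s_j-\tau\Big),$$
where $(w,s)\in S$ and $a$ solves (5.1). These points $y$ are central, and
$$g(y)=\delta\Big[\tau+\sum_{j<k}(\pi(w_j)-s_j)\Big]\le2\delta.$$
Since $t\ge\frac12$, (4.5) holds once $6\delta<1-\omega$. Form the instance of Lemma 4.2.

If $\Phi$ is satisfiable, choose $(w,s)$ with all $s_j=w_j^2$, and choose $a$ as in (5.2). By Lemma 4.3 and $t^\alpha\ge\frac12$,
$$\psi_2(y)=g(y)\ge\delta(t^\alpha-2M^2\epsilon)\ge\delta(1-c\gamma/4)\,t^\alpha.$$
Lemma 2.3 gives the first bound.

If $\Phi$ is unsatisfiable, then (5.3) and $c\le1$ give, for all $(y,t)\in Q$,
$$\frac{\psi_0(y)}\delta\le t^\alpha-c\sum_{j\le k}(s_j-w_j^2)+k\epsilon+2^{-M}\le t^\alpha-\frac{c\gamma}2\le\Big(1-\frac{c\gamma}2\Big)t^\alpha .$$
Lemma 4.2(iii) gives the second bound. □

**Theorem 5.2.** *Let $k\ge1$, $i\in\{0,1,2,3\}$ and $\sigma(t)=t^\alpha$ with rational $\alpha\in(0,1)$. Let $0<\kappa'<\kappa$, where $\kappa$ is given by (1.1). If $r_i$ can be computed with additive error $\eta$ in time $O^*(\eta^{-\kappa'})$ for all linear instances and all rational $\eta\in(0,1)$, then SETH is false.*

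*Proof.* Choose a rational $\theta<\frac12$ so close to $\frac12$ that $\theta^{-\kappa'/\kappa}<2$. Recall that $r_2\le r_i\le r_0$.

Suppose that $\kappa=k/2$. In Lemma 5.1, the two cases are separated by a known interval of length $\delta c\gamma/4$. This length is of order $\theta^{2n/k}=\theta^{n/\kappa}$.

Otherwise $k\ge2$ and $\kappa=(k-1)/(2-2\alpha)$. Use the instance in the proof of Theorem 4.4 with $\zeta=1$; its construction does not involve $\sigma$. If $\Phi$ is unsatisfiable, then $r_i=0$. If $\Phi$ is satisfiable, (4.8) gives $r_i\ge\frac12(\delta\gamma)^{1-\alpha}$. This is of order $\theta^{2(1-\alpha)n/(k-1)}=\theta^{n/\kappa}$.

In either case, one call of the algorithm with $\eta$ of order $\theta^{n/\kappa}$ decides whether $\Phi$ is satisfiable. The instance and $\eta$ have polynomial length. The total time is therefore $O^*((\theta^{-\kappa'/\kappa})^n)$, which contradicts SETH. □

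Combining Theorems 3.3 and 5.2, we obtain the final result.

**Corollary 5.3.** *Assume SETH. Let $\sigma(t)=t^\alpha$ with rational $\alpha\in(0,1)$, and let $i=0$ or $k\le2$. The least exponent $\kappa$ for which $r_i$ can be computed with additive error $\eta$ in time $O^*(\eta^{-\kappa})$ is $k/2$ if $\alpha\le1/k$, and $(k-1)/(2-2\alpha)$ if $\alpha\ge1/k$.*
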